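# The Price of Equivariance in Linear Independent Component Analysis With Symmetric Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—FastICA, like most algorithms for linear independent component analysis (ICA), is equivariant, so its separation quality is the same for all mixing matrices. This paper asks whether an algorithm without this property can do better for every mixing matrix. For symmetrically distributed sources, it can. First, a closed-form correction is given for equivariant algorithms with decorrelated outputs. Consider $d\ge3$ identically distributed sub-Gaussian sources and $N$ samples, with $N/d$ above a constant. The correction removes at least a fraction of order $d/N$ of the mean interference, provided that this interference is $O(d^2/N)$. The proviso is verified for the global minimizer of the symmetric FastICA "tanh" contrast and a class of sources that includes Bernoulli–Gaussian ones. Second, let $d\ge2$ be fixed, and let the sources share a regular non-Gaussian density with all moments finite and Fisher information $\kappa$. Then the best equivariant algorithm exceeds the minimax interference by $(4\lambda+o(1))/N^2$. Here $\lambda>0$ is the bottom of the spectrum of an operator built from the Cramér–Rao bound, and $4\lambda\sim d^3/[3(\kappa+1)^2]$ for large $d$.**

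***Index Terms*—Blind source separation, Cramér–Rao bound, equivariance, FastICA, minimax estimation.**

## I. Introduction

The accuracy of an ICA algorithm is described by its gain matrix, the product of the estimated demixing matrix and the true mixing matrix. Tichavský, Koldovský, and Oja [1] computed the asymptotic variances of its elements for FastICA [2], together with the Cramér–Rao bound (CRB) on them. Neither depends on the mixing matrix. For FastICA, the reason is equivariance, a design principle put forward by Cardoso and Laheld [3].

Much is known about optimality. Decorrelating the outputs imposes a floor on the interference [4]. Algorithms that avoid this floor can attain the CRB asymptotically [5], [6]. Minimax rates in the number of sources were found in [7]. These results hold to first order or up to constant factors, and they do not tell whether equivariance costs anything. Since the CRB is the same for all mixing matrices, one might expect that a gain at one of them must be paid for at another.

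In statistics, that expectation is justified by the Hunt–Stein theorem, which requires an amenable group [8]. The group $GL(d)$ of mixing matrices is not amenable. The closest earlier work is that of James and Stein [9], who improved uniformly on the best equivariant estimator of a Gaussian covariance matrix. Our correction adapts their triangular estimator. The link between risk improvement and differential operators is due to Brown [10] and, for second-order minimaxity, to Levit [11]. Stein effects caused by negative curvature appear in [12] and [13]. These results do not cover ICA. Its data are non-Gaussian, and its loss ignores the scale and order of the outputs. Also, the whitening error is accompanied by a rotation error that depends on the same data and is usually larger.

This paper determines what equivariance costs in ICA when the sources are symmetrically distributed. Section II introduces the model and the correction. Section III proves a finite-sample bound for algorithms with decorrelated outputs and identically distributed sources, and applies it to FastICA. It then treats other algorithms and unequal sources for long records. Section IV computes the exact second-order gap between the best equivariant algorithm and the minimax one, for sources with a common regular density. Section V discusses the size of the effect, and Section VI concludes. The longer proofs are in the Appendixes.

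## II. Data Model and the Method

The data are $X=AS$, where $A$ is an unknown invertible $d\times d$ matrix, and $W=A^{-1}$. The $d\times N$ matrix $S$ has independent elements. Those in row $k$ are copies of a variable $s_k$ with unit variance. Throughout, $s_k$ and $-s_k$ have the same distribution. The sample covariance matrices of $X$ and $S$, with the sample mean removed and divisor $N$, are $\hat C$ and $R$.

The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. We write $\operatorname{off}M$ for $M$ with its diagonal set to zero, and $\mathcal P$ for the group of signed permutation matrices. The letter $c$ denotes positive constants that may change from line to line.

### A. Measure of the Interference

A *separator* is a possibly randomized rule that assigns an invertible matrix $\hat W$ to $X$. Its gain matrix is $G=\hat WA$, with rows $g_i^T$. The shares of interference in the outputs add up to

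$$
\ell(G)=\min_{\pi}\sum_{i=1}^d\left(1-\frac{G_{i\pi(i)}^2}{\|g_i\|^2}\right), \tag{1}
$$

where $\pi$ runs over permutations. This is $d-1$ times the squared minimum distance index of [14]. Near $G=I$, it agrees to leading order with $\sum_{i\ne j}G_{ij}^2$, the interference studied in [1]. We put

$$
\mathrm{ISR}(\hat W,A)=\mathrm E\,\ell(\hat WA).
$$

A trial with singular $\hat C$ is counted as a failure, with $\ell=d$.

We call $G$ *aligned* if its rows have been reordered, and their signs changed, so that $\pi$ is the identity and $G_{ii}\ge0$. Ties are broken at random.

### B. Equivariant Separators

A separator is *equivariant* if $\hat W(MX)=\hat W(X)M^{-1}$ for every invertible $M$. Equality is understood in distribution and up to the order and signs of the rows. The interference is then independent of $A$ and is written $\mathrm{ISR}(\hat W)$. A separator is *decorrelating* if $\hat W\hat C\hat W^T=I$. Symmetric FastICA with a uniformly random orthogonal start has both properties [1, Sec. II].

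For an equivariant separator, replacing $S$ by $\Pi S$, with $\Pi\in\mathcal P$, conjugates $R$ and the aligned $G$ by $\Pi$. Hence

$$
(\Pi G\Pi^T,\ \Pi R\Pi^T)\ \text{ has the same distribution as }\ (G,R). \tag{2}
$$

This holds for all diagonal $\Pi\in\mathcal P$. It holds for all $\Pi\in\mathcal P$ if the sources are identically distributed.

### C. The Correction

Let $P_k(W)$ be the orthogonal projector onto the span of the first $k$ columns of $W$, and put

$$
H(W)=\sum_{k=1}^{d-1}P_k(W)-\frac{d-1}{2}I.
$$

The eigenvalues of $H$ are $(d+1-2k)/2$ for $k=1,\dots,d$, so $\|H\|^2=(d^3-d)/12$. Also, $H(QW)=QH(W)Q^T$ for orthogonal $Q$. The corrected separator is

$$
\tilde W=\Big(I-\frac{\varepsilon}{N}H(\hat W)\Big)\hat W,\qquad \varepsilon=1-\frac2d. \tag{3}
$$

It costs one QR factorization and uses no knowledge of the sources.

For a decorrelating $\hat W$, the matrix $I-P_k(\hat W)$ maps the outputs to their least-squares fit on the last $d-k$ sensors. Thus (3) mixes a little of the raw sensor signals back into the outputs. To first order, and apart from the factor $\varepsilon$, it replaces $\hat C$ by the estimator of [9].

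## III. Analysis

The first result assumes nothing about how the separator finds its rotation.

*Proposition 1:* Assume that

1. $d\ge3$, and the sources are identically distributed with $m_4=\mathrm E s_1^4<\infty$;
2. $\hat W$ is equivariant and decorrelating;
3. $\sqrt{d/N}\le\delta\le1/4$ and $\mathrm P(\|R-I\|_2>\delta)\le N^{-3}$.

Then, for every mixing matrix $A$,

$$
\mathrm{ISR}(\tilde W,A)\le \mathrm{ISR}(\hat W)-\frac{\varepsilon^2(d^3-d)}{12N^2}+\frac{c\,d\delta}{N}\Big[d\delta^2+\mathrm{ISR}(\hat W)\Big], \tag{4}
$$

where $c$ depends only on $m_4$.

*Proof:* See Appendix A.

For example, let $d$ be fixed, let all moments be finite, and let $\mathrm{ISR}(\hat W)=O(1/N)$. Then $\delta=N^{-2/5}$ is allowed for large $N$, and the last term of (4) is $O(N^{-11/5})$. The bound is also effective when $d$ is proportional to $N$.

*Corollary 1:* In addition to assumptions 1 and 2, let the sources be sub-Gaussian, and let $\mathrm{ISR}(\hat W)\le Kd^2/N$. There is a constant $K_1$, depending only on $K$ and the source distribution, such that for $N\ge K_1d$ and every $A$,

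$$
\mathrm{ISR}(\tilde W,A)\le \mathrm{ISR}(\hat W)-\frac{d^3}{200N^2}\le\Big(1-\frac{d}{200KN}\Big)\mathrm{ISR}(\hat W). \tag{5}
$$

*Proof:* Let $\bar s$ be the sample mean of the sources. By [15, Th. 4.6.1] and the usual bound on a sub-Gaussian vector, for $1\le u\le N$ and $d\le N$,

$$
\|SS^T/N-I\|_2+\|R-I\|_2+\|\bar s\|\le c\sqrt{(d+u)/N} \tag{6}
$$

with probability at least $1-4e^{-u}$. So we may take $\delta=c\sqrt{(d+\log N)/N}$.

The gain term in (4) is at least $d^3/(122N^2)$. The last term, divided by $d^3/N^2$, is at most
$$c(1+K)\big[(d/N)^{1/2}+(\log N)^{3/2}N^{-1/2}\big],$$
which is small when $K_1$ is large. ∎

### A. Application to FastICA

The order $d^2/N$ in Corollary 1 is the one predicted by the variances in [1]. The next result establishes it, uniformly in the dimension, for the optimum of the FastICA contrast.

*Proposition 2:* Let all sources be distributed as $\sqrt\nu\,\zeta$. Here $\zeta$ is standard normal, and $\nu\ge0$ is independent of $\zeta$, bounded, and nonconstant, with mean one. Among decorrelating matrices, let $\hat W$ minimize the sum of $\log\cosh$ over all centered output samples, with ties broken equivariantly. Then $\mathrm{ISR}(\hat W)\le Kd^2/N$ whenever $N\ge Kd$, where $K$ depends only on the distribution of $\nu$.

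*Proof:* See Appendix B.

These sources are sub-Gaussian, so (5) applies. At any fixed and sufficiently small ratio $d/N$, the correction removes a fixed percentage of the interference of this estimate, whatever the mixing matrix.

### B. General Separators and Unequal Sources

Now fix $d\ge2$ and let $N\to\infty$. Write the aligned gain matrix as $I+\Xi$. Call an equivariant separator *regular* if $\mathrm E\min(\|\Xi\|,1)^6=O(N^{-3})$ and the limits

$$
V_{ij}=\lim N\,\mathrm E[\Xi_{ij}^2;\|\Xi\|\le1],\qquad C_{ij}=\lim N\,\mathrm E[\Xi_{ij}\Xi_{ji};\|\Xi\|\le1]
$$

exist for $i\ne j$. They define the covariance operator $\Sigma$ by

$$
(\Sigma M)_{ij}=V_{ij}M_{ij}+C_{ij}M_{ji}\quad(i\ne j),\qquad (\Sigma M)_{ii}=0.
$$

For identically distributed sources, (2) gives $V_{ij}=V$ and $C_{ij}=C$, and we put $t=V+C\ge0$.

For a function $h$ on $GL(d)$, let $\partial_{ij}h(W)$ be the derivative of $h((I+xe_ie_j^T)W)$ at $x=0$. Let $\nabla h$ be the matrix of these derivatives. A *correction field* is a matrix function $B$ such that $B(\Pi W)=\Pi B(W)\Pi^T$ for all $\Pi\in\mathcal P$, and such that $B$ and its first two $\partial$-derivatives are continuous and bounded. Put $\hat W_B=(I+B(\hat W)/N)\hat W$.

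*Proposition 3:* Let $\hat W$ be regular. The sources may have different distributions.

1. For every correction field, uniformly in $A$,
$$
N^2\big[\mathrm{ISR}(\hat W_B,A)-\mathrm{ISR}(\hat W)\big]\to\|\operatorname{off}B(W)\|^2+2\sum_{i\ne j}\partial_{ij}(\Sigma B)_{ij}(W). \tag{7}
$$
2. For identically distributed sources and $B=-2t\varepsilon H$, the limit is at most $-t^2\varepsilon^2(d^3-d)/3$ for every $A$.
3. Suppose that $\Sigma$ is positive definite on matrices with zero diagonal, and let $\sigma$ be the smaller of 1 and its least eigenvalue there. Suppose also that $\Sigma$ has a consistent estimate that is computed from the outputs, follows their order, and ignores their signs. Then an explicit correction makes the limit at most $-\sigma^2/4$, uniformly in $A$.

*Proof:* See Appendix C.

Estimates of the kind required in part 3 are used in the "Smart FastICA" of [1], to choose between two equivariant algorithms.

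## IV. Minimax Bound for ICA

It remains to see whether the best equivariant separator can also be improved, and by how much at most. In this section, all sources have the same known density $f$. It is even, positive, absolutely continuous, and non-Gaussian, and all its moments are finite. With $\psi=-f'/f$, we assume as in [1] that

$$
\kappa=\mathrm E\,\psi^2(s_1)<\infty,\qquad \eta=\mathrm E[s_1^2\psi^2(s_1)]<\infty.
$$

Then $\kappa>1$ and $\eta>1$. These conditions cover every generalized Gaussian density with exponent $\alpha>1/2$, $\alpha\ne2$.

Let $r_N^{\rm eq}$ be the infimum of $\mathrm{ISR}(\hat W)$ over equivariant separators. Let $r_N$ be the infimum of $\sup_A\mathrm{ISR}(\hat W,A)$ over all separators. Take for $\Sigma$ the operator given by the CRB, that is,

$$
V=\frac{\kappa}{\kappa^2-1},\qquad C=-\frac1{\kappa^2-1},\qquad t=\frac1{\kappa+1}. \tag{8}
$$

With $dW$ the Haar measure, define

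$$
\lambda=\inf_{0\ne u\in C_c^\infty(GL(d))}\frac{\int\|\Sigma\nabla u\|^2\,dW}{\int u^2\,dW}. \tag{9}
$$

This is the bottom of the spectrum of $-\mathcal L$, where $\mathcal L=\sum_{i\ne j}(V\partial_{ij}+C\partial_{ji})^2$.

*Proposition 4:* For fixed $d\ge2$, we have $Nr_N^{\rm eq}\to d(d-1)\kappa/(\kappa^2-1)$ and

$$
\lim_{N\to\infty}N^2\,(r_N^{\rm eq}-r_N)=4\lambda>0. \tag{10}
$$

Moreover,

$$
\Big(1-\frac2d\Big)^2\frac{d^3-d}{3(\kappa+1)^2}\ \le\ 4\lambda\ \le\ \frac{d}{d+2}\cdot\frac{d^3-d}{3(\kappa+1)^2}. \tag{11}
$$

*Proof:* See Appendix D.

Thus no equivariant separator is minimax for large $N$, even with two sources. The lower bound in (11) is achieved by the explicit correction $-2t\varepsilon H$, and the two bounds have ratio tending to one as $d\to\infty$. For many sources, one QR factorization therefore recovers nearly all of the gap.

## V. Discussion

### A. Relation to the CRB

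The first-order term of $r_N^{\rm eq}$ is the sum of the bounds derived in [1], and the corrections leave it unchanged. They introduce a bias of order $1/N$ that depends on $A$. In (7), the first term is the cost of this bias, and the second is the change in variance. What is special about $GL(d)$ is that their sum can be negative and bounded away from zero on the whole group.

### B. Size of the Gain

The gain is small when $N\gg d$. For ten Laplace sources ($\kappa=2$), we have $r_N^{\rm eq}\sim60/N$, and (11) places $4\lambda$ between 23.4 and 30.6.

For symmetric FastICA, the leading interference is $d(d-1)V/N$, with $V$ given in [1, eq. (23)]. The gain term in (4) is the fraction $\varepsilon^2(d+1)/(12VN)$ of it. At the decorrelation floor $V=1/4$, this is about $d/(3N)$ for large $d$. These figures are evaluations of the formulas, not simulations.

### C. Limitations

Inequality (4) holds for any equivariant implementation of symmetric FastICA, but it yields a gain only if that implementation separates well. Proposition 2 verifies this for the global optimum of the contrast. It does not assert that a randomly started iteration finds the optimum. The limit (10) is for fixed $d$, and skewed sources are not treated.

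## VI. Conclusion

For the symmetric sources considered here, equivariance has a cost. With identically distributed sub-Gaussian sources, an accurate decorrelating algorithm can be improved for all mixing matrices at once, by at least a fraction of order $d/N$. With a common regular density, even the best equivariant algorithm misses the minimax interference by $(4\lambda+o(1))/N^2$, and $\lambda$ depends only on $d$ and the CRB.

## Appendix A: Proof of Proposition 1

### A. Preliminaries

Put $\gamma=d/N\le\delta^2$ and $\Delta=R-I$. We work on the event $\mathcal E=\{\|\Delta\|_2\le\delta\}$. The symbols $O_2(x)$ and $O_*(x)$ denote matrices whose spectral or nuclear norm is at most $cx$, with $c$ absolute.

Let $G=I+\Xi$ be aligned. Since $GRG^T=I$, we have $G=QR^{-1/2}$ with $Q$ orthogonal. The rows of $G$ have norms within $\delta$ of one, and $G_{ii}\ge0$. Hence

$$
\|\Xi\|^2+\|Q-I\|^2\le c\varrho,\qquad \varrho=d\delta^2+\ell(G). \tag{12}
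$$

Put $B_R=-(\varepsilon/N)H(R^{-1/2}W)$ and $B_I=-(\varepsilon/N)H(W)$. The corrected gain matrix is $\tilde G=(I+\hat B)G$, where

$$
\hat B=QB_RQ^T,\qquad \|\hat B\|_2\le\gamma/2,\qquad \|\hat B\|^2=\frac{\varepsilon^2(d^3-d)}{12N^2}.
$$

We need two facts about an orthogonal projector $P$ of rank $k$, with $P^\perp=I-P$. First, if $\|E\|_2\le1/4$, the projector onto the range of $(I+E)P$ is

$$
P+P^\perp EP+PE^TP^\perp+O_2(\|E\|_2^2). \tag{13}
$$

Second,

$$
q(P):=\sum_{i\ne j}\big[(1-P_{ii})P_{jj}-P_{ij}^2\big]=k(d-k)-2\sum_iP_{ii}(1-P_{ii})\ge\varepsilon k(d-k),
$$

because $\sum_iP_{ii}^2\ge k^2/d$. Summing over $k$ gives

$$
\sum_{k=1}^{d-1}q(P_k)\ge\varepsilon(d^3-d)/6. \tag{14}
$$

### B. Expansion of the Loss

The function $x\mapsto x_i^2/\|x\|^2$ has Hessian $-2(I-e_ie_i^T)$ at $e_i$. Its derivatives up to order three are bounded on $\|x\|\ge1/2$, independently of $d$. Bound $\ell(\tilde G)$ by using the identity permutation in (1), and apply Taylor's theorem to each row. This gives

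$$
\ell(\tilde G)-\ell(G)\le-2\operatorname{tr}(\hat BM)+\|\hat BG\|^2+c\gamma^2(\sqrt d\,\|\Xi\|+d\gamma),
$$

where

$$
M=G\Lambda-GG^T\Lambda^2,\qquad \Lambda=\operatorname{diag}(G_{ii}/\|g_i\|^2).
$$

The diagonal of $M$ is zero. Put $Y=\frac12Q^T(M+M^T)Q$. From $\|G\|_2^2\le1/(1-\delta)$, $\gamma\le\delta^2$, and (12), we get

$$
\ell(\tilde G)-\ell(G)\le-2\operatorname{tr}(B_RY)+\frac{\varepsilon^2(d^3-d)}{12N^2}+c\gamma\delta\varrho. \tag{15}
$$

### C. Approximation of $Y$

Let $\Theta=GG^T-I=-Q\Delta Q^T+O_2(\delta^2)$. Then

$$
M=\Lambda-\Lambda^2+\Xi-\Theta+\Xi(\Lambda-I)-\Theta(\Lambda^2-I).
$$

We have $\|\Lambda\|_2\le c$, $\|\Lambda-I\|\le c\|\Xi\|$, and $\|\Theta\|\le c\sqrt d\,\delta$. The last two terms of $M$ are therefore $O_*(\varrho)$. Also,

$$
\Xi+\Xi^T=\Theta-\Xi\Xi^T=\Theta+O_*(\varrho).
$$

This identity is what removes the rotation error from the leading term.

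Deleting the diagonal at most doubles the nuclear norm, and $M=\operatorname{off}M$. Hence

$$
M+M^T=\operatorname{off}(Q\Delta Q^T)+O_*(\varrho).
$$

Conjugation by $Q$ changes a matrix of spectral norm at most $2\delta$ by $O_*(\delta\sqrt d\,\|Q-I\|)=O_*(\varrho)$. Using this twice, we obtain

$$
Y=\tfrac12\operatorname{off}\Delta+O_*(\varrho). \tag{16}
$$

### D. Expectation

By (2), the matrix $\mathrm E[Y;\mathcal E]$ commutes with $\mathcal P$, so it is a multiple of $I$. Its trace is zero, so it vanishes. We may therefore replace $B_R$ by $B_R-B_I$ in the expectation of (15).

Write $P_k=P_k(W)$. Since $R^{-1/2}=I-\Delta/2+O_2(\delta^2)$, (13) gives

$$
B_R-B_I=\frac{\varepsilon}{2N}\sum_k\big(P_k^\perp\Delta P_k+P_k\Delta P_k^\perp\big)+O_2(\gamma\delta^2)=O_2(\gamma\delta).
$$

Together with (16), this yields

$$
2\operatorname{tr}[(B_R-B_I)Y]=\frac\varepsilon N\sum_k\operatorname{tr}(P_k^\perp\Delta P_k\operatorname{off}\Delta)+O(\gamma\delta\varrho).
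$$

For $i\ne j$, (2) shows that $\mathrm E[\Delta_{ab}\Delta_{ij};\mathcal E]$ vanishes unless $\{a,b\}=\{i,j\}$. In that case it equals $v=\mathrm E[\Delta_{12}^2;\mathcal E]$. The $k$th trace thus has expectation $v\,q(P_k)$ on $\mathcal E$.

Finally, $\mathrm E\Delta_{12}^2=(N-1)/N^2$. From $\Delta_{12}^2\le R_{11}R_{22}$ and the Cauchy–Schwarz inequality, $\mathrm E[\Delta_{12}^2;\mathcal E^c]\le m_4N^{-3/2}$. By (14),

$$
2\,\mathrm E[\operatorname{tr}(B_RY);\mathcal E]\ge\frac{\varepsilon^2(d^3-d)}{6N^2}-cd^3N^{-5/2}-c\gamma\delta\,\mathrm E\varrho.
$$

The event $\mathcal E^c$ adds at most $dN^{-3}$ to the interference. Both this amount and $d^3N^{-5/2}$ are at most $\gamma d\delta^3$. Substitution in (15) proves (4). ∎

## Appendix B: Proof of Proposition 2

Constants here depend only on the distribution of $\nu$. Let $s$ be the source vector and $\mu=\mathrm E[s_1\tanh s_1]$. Define

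$$
J(w)=\mathrm E\log\cosh(w^Ts)-\mu\|w\|^2/2.
$$

Define $J_N$ in the same way, with the average over the centered samples in place of the expectation. All decorrelating matrices have $\sum_i\|g_i\|^2=\operatorname{tr}R^{-1}$. So $\hat W$ minimizes $\sum_iJ_N(g_i)$. Let $\rho(w)$ be the distance from $w$ to $\{\pm e_1,\dots,\pm e_d\}$.

### A. Growth of $J$

We use the standard concavity argument for Gaussian mixtures (cf. [16]). The function $\phi(x)=\mathrm E\log\cosh(\sqrt x\,\zeta)$ has the strictly decreasing derivative $\frac12\mathrm E\cosh^{-2}(\sqrt x\,\zeta)$. Hence $F(p)=\mathrm E\,\phi(\sum_jp_j\nu_j)$ is concave and symmetric on the probability simplex, and
$$c_0=F(\tfrac12,\tfrac12,0,\dots)-F(1,0,\dots)>0.$$

The vector $p$ is majorized by $(m,1-m,0,\dots)$, where $m=\max(\frac12,\max_jp_j)$. Therefore
$$F(p)-F(1,0,\dots)\ge2c_0(1-m)\ge c_0(1-\max_jp_j).$$
Taking $p_j=w_j^2$ gives $J(w)-J(e_1)\ge c_0\rho(w)^2/2$ for unit vectors $w$.

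The gradient of $J$ vanishes at each $\pm e_j$, and its Hessian has spectral norm at most 2. Thus, if $\|w\|$ is within $\delta$ of one,

$$
c_0\rho(w)^2/8-c\delta^2\le J(w)-J(e_1)\le\rho(w)^2. \tag{17}
$$

### B. Sampling Error

For $\|w\|\le2$ and $\|z\|\le1$, the variables $\tanh(w^Ts)\,z^Ts$ have increments of subexponential norm at most $c(\|w-w'\|+\|z-z'\|)$. For $d,u\le N$ and $u\ge1$, Bernstein's inequality and chaining [17, Th. 3.5] bound the supremum of their sampling errors by $c\sqrt{(d+u)/N}$, with probability at least $1-e^{-u}$. On the event (6), centering adds at most $c\|\bar s\|$.

Put $\delta=c\sqrt{(d+u)/N}$, and suppose that $\delta\le1/4$. With probability at least $1-5e^{-u}$, we then have $\|R-I\|_2\le\delta$ and

$$
\sup_{\|w\|\le2}\|\nabla_w(J_N-J)(w)\|\le\delta. \tag{18}
$$

### C. Comparison With $R^{-1/2}$

Distinct rows of $G$ have inner product at most $1/3$ in modulus. So rows with $\rho(g_i)<1/4$ lie near distinct axes. We can therefore choose a permutation $\pi$ and signs such that $\rho_i=\|g_i\mp e_{\pi(i)}\|\le12\rho(g_i)$ for all $i$. By (17) and (18),

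$$
J_N(g_i)-J_N(e_{\pi(i)})\ge c_1\rho_i^2-\delta\rho_i-c\delta^2
$$

for some $c_1>0$.

The competing gain matrix $R^{-1/2}$ has its $i$th row within $\delta$ of $e_i$. At that row, $J_N$ exceeds $J_N(e_i)$ by at most $2\delta^2$. Minimality of $\hat W$ now gives
$$\ell(G)\le\sum_i\rho_i^2\le cd\delta^2.$$
Integrate this tail bound over $u$, using $\ell\le d$ once $\delta>1/4$. The result is $\mathrm E\ell\le Kd^2/N$. ∎

## Appendix C: Proof of Proposition 3

Fix a small $a>0$. The event $\|\Xi\|>a$ has probability $O(N^{-3})$ and can be discarded. For $\|\Xi\|\le a$ and small $M$,

$$
\ell((I+M)(I+\Xi))-\ell(I+\Xi)=\langle m(\Xi),M\rangle+\|\operatorname{off}M\|^2+O\big(\|M\|^2(\|M\|+\|\Xi\|)\big).
$$

Here $m(\Xi)=2\operatorname{off}\Xi+O(\|\Xi\|^2)$. The diagonal of $m$ is zero, because $\ell$ ignores row scales. Also, $m(\Pi\Xi\Pi^T)=\Pi m(\Xi)\Pi^T$, so $m(\Xi)$ has mean zero by (2).

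Substitute

$$
M=\frac1N\Big[B(W)+\sum_{k,l}\Xi_{kl}\,\partial_{kl}B(W)+O(\|\Xi\|^2)\Big],
$$

which holds uniformly in $W$. For $i\ne j$, (2) shows that $\Xi_{ij}\Xi_{kl}$ has mean zero unless $\{k,l\}=\{i,j\}$. All remainders have expectation $O(N^{-5/2})$. This proves (7).

For part 2, $H$ is a smooth function on the compact manifold of flags, so it is a correction field. It is symmetric, so $\Sigma H=t\operatorname{off}H$. By (13), $\sum_{i\ne j}\partial_{ij}(P_k)_{ij}=q(P_k)$. By (14), the limit in (7) is at most

$$
4t^2\varepsilon^2\,\frac{d^3-d}{12}-4t^2\varepsilon^2\,\frac{d^3-d}{6}=-\frac{t^2\varepsilon^2(d^3-d)}3.
$$

For part 3, let $w$ be the normalized first column of $W$. We construct a field $\beta$ with zero diagonal such that

$$
\|\beta\|\le1,\qquad \sum_{i\ne j}\partial_{ij}\beta_{ij}\ge\tfrac12. \tag{19}
$$

- For $d\ge3$, take $\beta=\operatorname{off}P_1$. The sum is $q(P_1)\ge(d-1)(d-2)/d\ge2/3$.
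- For $d=2$, take $\beta_{ij}=w_iw_j[1+(w_i^2-w_j^2)/2]$. With $w=(\cos\theta,\sin\theta)^T$, the elements $\beta_{12}$ and $\beta_{21}$ are $\frac12\sin2\theta\pm\frac18\sin4\theta$. Since $\partial_{12}\theta=-\sin^2\theta$ and $\partial_{21}\theta=\cos^2\theta$, the sum is $\cos^22\theta-\frac12\cos4\theta=\frac12$.

For $B=-\frac12\sigma^2\Sigma^{-1}\beta$, (19) bounds the right side of (7) by $\sigma^2/4-\sigma^2/2$.

To make this a separator, replace $\Sigma$ and $\sigma$ by their estimates. Put $B=0$ if the estimate $\hat\Sigma$ is not positive definite. The coefficient $\hat\sigma^2\hat\Sigma^{-1}$ is bounded and unchanged by sign changes of the sources. So the term $\langle m(\Xi),B(W)\rangle$ still has mean zero. In the other terms, the estimate can be replaced by its limit, because $N\min(\|\Xi\|,1)^2$ is uniformly integrable. ∎

## Appendix D: Proof of Proposition 4

### A. The Best Equivariant Separator

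Take $\hat W_0$ from Lemma 1 in Appendix E. Write $U=\hat W_0(X)$, $Z=UX$, and $UA=(I+\Xi)\Pi$. The triple $(\Xi,\Pi,Z)$ is a function of $S$ alone.

Since $X=U^{-1}Z$, every separator has the form $TU$, where $T$ is a possibly randomized function of $(Z,U)$. Its loss is $\ell(T(I+\Xi))$. For an equivariant separator, $T$ can be taken to depend on $Z$ only.

Fix a small $b>0$, and then $a>0$ much smaller than $b$. For $\|\Xi\|\le a$ and $M$ with zero diagonal and $\|M\|\le b$, put
$$L(M,\Xi)=\ell((I+M)(I+\Xi)).$$
As a function of $M$, it has Hessian at least $2(1-cb)I$ and gradient

$$
2(M+\operatorname{off}\Xi)+O(\|M\|^2+\|\Xi\|^2). \tag{20}
$$

Here $c$ does not depend on $a$ or $b$.

Only such matrices $I+M$ need be considered. Indeed, $\ell(I+\Xi)\le a^2$ on the ball $\|\Xi\|\le a$. If $\ell(T(I+\Xi))\le a^2$ at some point of the ball, then $T=I+M$ with $\|M\|\le ca<b$, up to the order and scale of its rows. Otherwise, $T$ is worse than $I$ throughout the ball.

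Let $\mathcal E=\{\|\Xi\|\le a\}$ and $p_Z=\mathrm P(\mathcal E\mid Z)$. Let $\mathrm E_Z$ denote expectation given $Z$ and $\mathcal E$. Let $M_Z$ minimize $\mathrm E_ZL(M,\Xi)$, with $M_Z=0$ if $p_Z=0$. The minimizer is interior, so (20) gives

$$
M_Z=-\mathrm E_Z\operatorname{off}\Xi+O(\mathrm E_Z\|\Xi\|^2). \tag{21}
$$

Put $r^\circ=\mathrm E[p_Z\,\mathrm E_ZL(M_Z,\Xi)]$ and $\hat W_1=(I+M_Z)\hat W_0$. Since $\mathrm P(\mathcal E^c)=O(N^{-3})$,

$$
r^\circ\le r_N^{\rm eq}\le\mathrm{ISR}(\hat W_1)\le r^\circ+O(N^{-3}). \tag{22}
$$

On $\mathcal E$, the off-diagonal part of the aligned error of $\hat W_1$ is, up to conjugation by $\Pi$,
$$\operatorname{off}(\Xi-\mathrm E_Z\Xi)+O(\|\Xi\|^2+\mathrm E_Z\|\Xi\|^2).$$
By (2), its second moments are determined by its mean squared norm and the mean trace of its square. Neither is affected by the conjugation. Lemma 1 therefore shows that $\hat W_1$ is regular, with the covariance (8). In particular, $Nr_N^{\rm eq}\to d(d-1)V$.

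### B. No Separator Gains More Than $4\lambda$

Let $h>0$ be a smooth prior density for $W$ with respect to Haar measure. Assume that $h(\Pi W)=h(W)$ for all $\Pi\in\mathcal P$, and that $\log h$ has bounded first and second $\partial$-derivatives. Put

$$
\mathcal J(h)=\int\|\Sigma\nabla h\|^2/h\ dW.
$$

Such priors come arbitrarily close to $\mathcal J=4\lambda$. To see this, start from $u^2$, where $u$ nearly attains (9) and $\int u^2=1$. Average over $\mathcal P$, add a small multiple of $(\|W\|^2+\|W^{-1}\|^2)^{-k}$, and normalize. The added function is integrable for large $k$ and has bounded logarithmic derivatives. Since $\mathcal J$ is convex and homogeneous of degree one, these steps increase it arbitrarily little.

Under the prior, $\Pi W$ has density $h$ and is independent of $(\Xi,Z)$. Given $(\Xi,Z)$, the density of $U=(I+\Xi)\Pi W$ is thus $h((I+\Xi)^{-1}U)$. Bounding the minimax risk below by the Bayes risk, and dropping $\mathcal E^c$, we get

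$$
r_N\ge\mathrm E\Big[p_Z\int\min_M\Psi(M)\,dU\Big],\qquad \Psi(M)=\mathrm E_Z\big[L(M,\Xi)\,h((I+\Xi)^{-1}U)\big].
$$

With $\Psi(M_Z)$ in place of the minimum, the right side equals $r^\circ$.

Uniformly in $U$,

$$
h((I+\Xi)^{-1}U)=h(U)\big[1-\langle\nabla\log h(U),\Xi\rangle+O(\|\Xi\|^2)\big].
$$

For $a$ small enough, the Hessian of $\Psi$ is therefore at least $2(1-cb)h(U)I$. The gradient of $L$ at $M_Z$ has zero $\mathrm E_Z$-mean. By (20) and (21), the gradient of $\Psi$ at $M_Z$ is

$$
-2h(U)\big[\Sigma_Z\nabla\log h(U)+O(\mathrm E_Z\|\Xi\|^3)\big],
$$

where $\Sigma_Z$ is the conditional cross-covariance operator of $\operatorname{off}\Xi$ and $\Xi$. Strong convexity gives

$$
\Psi(M_Z)-\min_M\Psi(M)\le\frac{h(U)}{1-cb}\,\big\|\Sigma_Z\nabla\log h(U)+O(\mathrm E_Z\|\Xi\|^3)\big\|^2.
$$

By Lemma 1, $N\Sigma_Z\to\Sigma$ in probability. The same lemma shows that $p_Z\|N\Sigma_Z\|^2$ is uniformly integrable and that $\mathrm E[p_Z(\mathrm E_Z\|\Xi\|^3)^2]=O(N^{-3})$. Integrate, and use (22), to get
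$$\limsup N^2(r_N^{\rm eq}-r_N)\le\mathcal J(h)/(1-cb).$$
Letting $b\to0$ and then optimizing over $h$ yields

$$
\limsup N^2(r_N^{\rm eq}-r_N)\le4\lambda. \tag{23}
$$

### C. Attainment

Apply parts 2 and 3 of Proposition 3 to $\hat W_1$, whose $\Sigma$ is known. By (22) and (23), we obtain $\lambda>0$ and the lower bound in (11).

For $0<\lambda'<\lambda$, take $u$ from Lemma 2. Then $B=2\Sigma\nabla\log u$ is a correction field. For this field, the right side of (7) is

$$
4\|\Sigma\nabla\log u\|^2+4\mathcal L\log u=4\,\mathcal Lu/u=-4\lambda'.
$$

Applying it to $\hat W_1$ gives $\liminf N^2(r_N^{\rm eq}-r_N)\ge4\lambda'$. Together with (23), this proves (10).

### D. Upper Bound on $\lambda$

The fields in $\mathcal L$ are tangent to the cosets $SL(d)W$. So the infimum (9) can be taken on $SL(d)$.

Let $x_1\ge\dots\ge x_d$ be the logarithms of the singular values of $W$. In these coordinates, Haar measure has density proportional to $\prod_{i<j}\sinh(x_i-x_j)$ [18, Ch. I, §5]. This is at most $e^{2\|H\|\|x\|}$. Hence $u=e^{-\omega\|x\|}$ is square integrable for every $\omega>\|H\|$.

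Almost everywhere, $\nabla u$ is symmetric and traceless, with $\|\nabla u\|=\omega u$. So $\Sigma\nabla u=t\operatorname{off}\nabla u$. Also, $\nabla u(QW)=Q\nabla u(W)Q^T$ for rotations $Q$. For a traceless symmetric $M$, the average of $\|\operatorname{off}(QMQ^T)\|^2$ over rotations is $\|M\|^2d/(d+2)$.

The quotient in (9) therefore equals $t^2\omega^2d/(d+2)$. Cutting off and smoothing $u$ changes it arbitrarily little. Letting $\omega^2$ decrease to $(d^3-d)/12$ completes (11). ∎

## Appendix E: Lemmas

Both lemmas use the assumptions of Section IV.

*Lemma 1:* There is a nonrandomized separator with $\hat W_0(MX)=\hat W_0(X)M^{-1}$ exactly, which has the following properties. Write $\hat W_0A=(I+\Xi)\Pi$, with $\Pi\in\mathcal P$ chosen to minimize $\|\Xi\|$, and put $Z=\hat W_0X$.

1. $\mathrm E\min(\|\Xi\|,1)^k=O(N^{-k/2})$ for every $k$.
2. For small fixed $a$, the covariance of $\sqrt N\,\Xi$ given $Z$ and $\|\Xi\|\le a$ converges in probability. The limit is (8) on the off-diagonal elements, and these are uncorrelated in the limit with the diagonal ones.

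*Proof:* Since $f$ is even and non-Gaussian, it has a nonzero cumulant $c_r$ of some even order $r\ge4$. Among decorrelating matrices, let $\hat W_0$ minimize the distance between the $r$th sample cumulant tensor of the outputs and $\mathcal T=c_r\sum_ie_i^{\otimes r}$. For exact equivariance, select a measurable minimizer for the data $X_1^{-1}X$ and multiply it on the right by $X_1^{-1}$. Here $X_1$ consists of the first $d$ columns of $X$.

Let $e$ be the largest error in the sample moments of $S$ of order at most $r$. Then $\mathrm Ee^k=O(N^{-k/2})$ for all $k$. Write $\hat W_0A=QR^{-1/2}$. For small $e$, comparison with $Q=I$ gives $\|Q\cdot\mathcal T-\mathcal T\|=O(e)$. On the other hand,

$$
\|Q\cdot\mathcal T-\mathcal T\|^2=2c_r^2\Big(d-\sum_{i,j}Q_{ij}^r\Big)\ge2c_r^2\sum_i\big(1-\max_jQ_{ij}^2\big).
$$

So $Q$ is within $O(e)$ of $\mathcal P$, which proves part 1. The same inequality shows that $W$ is identifiable up to $\mathcal P$.

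For part 2, take $A=I$ and $G=\hat W_0(S)$. Let $\theta$ be drawn from the posterior under Haar measure, whose density is proportional to
$$|\det\theta|^N\prod_{i,n}f((\theta S)_{in}).$$
Factoring Lebesgue measure along the orbits of $GL(d)$ shows that the conditional law of $G$ given $Z$ is the law of $G\theta^{-1}$ for this draw [19].

The posterior is invariant under left multiplication by $\mathcal P$. By part 1, its mass outside any fixed neighborhood of $\mathcal P$ tends to zero in probability. Thus, up to an event of vanishing probability, a conditional draw of $I+\Xi$ is

$$
(I+\Xi)\,\Pi\,\theta_0^{-1}\Pi^T, \tag{24}
$$

where $\theta_0$ follows the posterior restricted to a small closed ball around $I$.

On this ball, the model is identifiable and continuous in total variation. It is differentiable in quadratic mean because $\kappa$ and $\eta$ are finite. The scores at $I$ are $\delta_{ij}-\psi(s_i)s_j$. The Fisher information $F$ of one sample therefore has a block $\left(\begin{smallmatrix}\kappa&1\\1&\kappa\end{smallmatrix}\right)$ for each pair $(ij,ji)$, the value $\eta-1$ for each diagonal element, and zeros elsewhere.

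The Bernstein–von Mises theorem [20, Th. 10.1 and Lemma 10.6] applies under these conditions. It states that the posterior of $\sqrt N(\theta_0-I)$ is within $o_p(1)$, in total variation, of a normal law with covariance $F^{-1}$ and mean $O_p(1)$. By (24), the conditional law of $\sqrt N\,\Xi$ is asymptotically normal with the same covariance, since $F$ is invariant under conjugation by $\mathcal P$. Its truncated fourth moments are $O_p(1)$ by part 1, so the covariances converge. Inverting the blocks of $F$ gives (8). ∎

*Lemma 2:* For $0<\lambda'<\lambda$, there is a smooth $u>0$ on $GL(d)$ such that $\mathcal Lu=-\lambda'u$ and $u(\Pi W)=u(W)$ for all $\Pi\in\mathcal P$. All $\partial$-derivatives of $\log u$ of orders one to three are bounded.

*Proof:* We follow the usual construction of positive eigenfunctions (cf. [21]), first on $SL(d)$. Since $|C|<V$, the fields in $\mathcal L$ span the off-diagonal directions, and these generate the Lie algebra. So $\mathcal L$ is a sum of squares satisfying Hörmander's condition.

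For such an operator, the heat kernel is smooth and positive, and the following Harnack inequality holds [22, Ch. III]. Let $y(\tau,W)>0$ solve $\partial_\tau y=\mathcal Ly$ for $\tau>0$ and $W$ in a connected open set. On each compact subset, every derivative of $y(1,\cdot)$ is bounded in modulus by a constant times the minimum of $y(2,\cdot)$. The constant does not depend on $y$.

Take nonzero functions $\varphi_n\ge0$ in $C_c^\infty$ whose supports tend to infinity, and put

$$
u_n=\int_0^\infty e^{\lambda'\tau}e^{\tau\mathcal L}\varphi_n\,d\tau.
$$

The integral converges in $L^2$ because $\lambda'<\lambda$. The function $u_n$ is positive and smooth, and $\mathcal Lu_n=-\lambda'u_n$ outside the support of $\varphi_n$.

Apply the Harnack inequality to $e^{-\lambda'\tau}u_n$. A subsequence of $u_n/u_n(I)$ then converges, with all derivatives, to a positive solution $u$ on $SL(d)$. Right translates of $u$ are also solutions. The same inequality therefore bounds each $\partial$-derivative of $u$ by a constant times $u$, uniformly on the group.

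Extend $u$ to positive determinants by scale invariance, and to negative determinants by right multiplication with a fixed reflection. Finally, average $u(\Pi W)$ over $\Pi\in\mathcal P$. The operator $\mathcal L$ commutes with this averaging, and the derivative bounds are preserved. ∎
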